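# Comparison-Based Packet Scheduling in Multiple Bounded Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online scheduling of packets with weights and deadlines in $m$ buffers of size $B$ that share one output link. For one buffer, the 2-competitive algorithm GRQ (Fung, 2009) only compares weights. For multiple buffers, the known constant-competitive algorithms use their numerical values. We show that this is necessary. As $m\to\infty$, the best competitive ratio of a randomized comparison-based algorithm against an oblivious adversary is $(1+o(1))\ln m/\ln\ln m$, whatever the value of $B$. For deterministic comparison-based algorithms the best ratio is $\Theta(m^{1/B}+\ln m/\ln\ln m)$ if packets are presented one at a time. If all packets of a time step are presented together, the deterministic ratio remains polynomial in $m$ for each fixed $B$, and is $\Theta(m^{1/3})$ for $B=1$.

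## 1 Introduction

In the *bounded delay model* [7, 8], packets with weights and deadlines arrive online at a switch that can send one packet per time step. The goal is to maximize the total weight of the packets sent by their deadlines. With unlimited buffer space, always sending the heaviest packet is 2-competitive [7, 8], and the optimal deterministic ratio is $\phi\approx1.618$ [11]. With one buffer of bounded size, Fung's algorithm GRQ [6] is 2-competitive, as is an algorithm of Li [10].

GRQ is *comparison-based*: it needs to know which of two packets is more important, but not by how much. Such algorithms can be used when packets carry only priority levels, and their guarantees hold for all weights consistent with those levels. In related models the restriction costs at most a constant factor. Azar and Richter [4] introduced a zero-one principle for comparison-based algorithms and obtained a ratio of 3 for any number of bounded FIFO buffers without deadlines. Al-Bawani, Englert and Westermann [1] studied such algorithms for a single buffer. Among other results, they showed that 2 is the best deterministic comparison-based ratio in the bounded delay model with unlimited space.

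For multiple bounded buffers with deadlines, Azar and Levy [3] gave a 9.82-competitive algorithm, and Li [9] improved the ratio to $3+\sqrt3$. These algorithms use the values of the weights. Fung [6] remarks that one natural extension of GRQ to this setting has an unbounded ratio. We ask whether *any* comparison-based algorithm can achieve a constant ratio and, if not, what the best ratio is. We know of no earlier work on this question beyond that remark.

In this paper we show that no constant ratio is possible. Write $\lambda=\ln m/\ln\ln m$. Our results for comparison-based algorithms are as follows.

- The optimal randomized ratio against an oblivious adversary is $(1+o(1))\lambda$ as $m\to\infty$, uniformly in $B$. A deterministic algorithm attains it if $B/\lambda\to\infty$.
- If packets are presented one at a time, the optimal deterministic ratio is $\Theta(m^{1/B}+\lambda)$, with constants independent of $B$.
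- If the packets of a step are presented together, as in [6], the optimal deterministic ratio is $\Omega(m^{1/(2B+1)})$ and $O(Bm^{1/(B+2)})$. These bounds match for $B=1$.

The first result holds under both conventions. Together with [9], it shows that the values of the weights are worth an unbounded factor once deadlines and multiple bounded buffers are combined. Our main algorithms use GRQ as a component.

## 2 Preliminaries

**Notation.** There are $m$ buffers, each holding at most $B$ packets. A packet $p$ arrives at a specified buffer in step $r(p)$, has weight $w(p)>0$, and can be sent up to and including step $d(p)\ge r(p)$. Its *span* is $d(p)-r(p)+1$. Each step has an arrival stage followed by a transmission stage, in which at most one packet in total is sent. Stored packets may be dropped at any time. Expired packets are removed at the start of a step.

With *simultaneous arrivals*, the algorithm sees all new packets of the step before reducing each buffer to at most $B$ packets. With *sequential arrivals*, it sees them one by one and must respect the capacities after each. The offline optimum is the same in both cases. An algorithm for sequential arrivals also handles simultaneous ones, so lower bounds for simultaneous arrivals apply to both.

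An algorithm is *comparison-based* if, for each outcome of its random choices, its actions do not change when a strictly increasing function is applied to all weights. It may use the deadlines and the history freely. It is *$c$-competitive* if, on every finite input fixed in advance, $c$ times its expected gain is at least the optimal gain minus a constant. Our algorithms need no additive constant. Unless stated otherwise, asymptotic notation refers to $m\to\infty$ and is uniform in $B$.

**Thresholds.** Given $\theta>0$, call a packet *heavy* if its weight is at least $\theta$. Let $A_\theta$ be the expected number of heavy packets sent by algorithm $A$. Let $\mathrm{OPT}_\theta$ be the largest number that any schedule can send. The following is a form of the zero-one principle of [4].

**Lemma 1** *A comparison-based algorithm $A$ is $c$-competitive if and only if $cA_\theta\ge\mathrm{OPT}_\theta$ for every input and every $\theta>0$.*

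*Proof.* The expected gain of $A$ is $\int_0^\infty A_\theta\,d\theta$, and the optimal gain is at most $\int_0^\infty\mathrm{OPT}_\theta\,d\theta$. So the condition is sufficient. Conversely, add $M$ to the weight of every heavy packet. The actions of $A$ do not change, so it gains $MA_\theta+O(1)$, while the optimum is at least $M\cdot\mathrm{OPT}_\theta$. Now let $M\to\infty$. □

## 3 Lower Bounds

In this section $A$ is a $c$-competitive comparison-based algorithm. Both constructions release packets of long span, followed by heavier packets of shorter span. The algorithm must keep some of the latter, since they may be far heavier. It must also keep some of the former, since all the weights may be nearly equal.

**Randomized algorithms.** Take integers $K\ge2$ and $k\ge1$ with $K^k\le m$. Consider a complete $K$-ary tree whose leaves have height 1 and whose root has height $k$. Give each leaf its own $K$ buffers. For a node $v$ of height $h$, let $G_v$ be the set of $K^h$ buffers belonging to the leaves of its subtree.

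Number the nodes in preorder, and let $t(v)$ be the number of $v$. In step $t(v)$, release $B$ packets of weight $t(v)$ and span $B|G_v|$ at each buffer of $G_v$. We call these the packets of $v$.

Inspect each buffer once, at the end of the arrival stage in which the packets of its leaf are released. Let $x_v$ be the expected number of packets of $v$ found in these inspections. Then
$$\sum_v x_v\le BK^k,\qquad\text{whereas}\qquad\sum_v B|G_v|=kBK^k .$$
Hence some node $v$, of height $h$ say, has $x_v\le BK^h/k$.

End the input after the last node in the subtree of $v$. This does not change $x_v$. Set $\theta=t(v)$, so that the heavy packets are exactly those of this subtree. An offline schedule can send all packets of $v$, so $\mathrm{OPT}_\theta\ge BK^h$.

The subtree occupies fewer than $2K^{h-1}$ consecutive steps, and the packets of the proper descendants of $v$ have span at most $BK^{h-1}$. Thus, after the first $3BK^{h-1}$ steps counted from $t(v)$, those packets have expired and all buffers of $G_v$ have been inspected. Any heavy packet sent later is a packet of $v$ that was found in an inspection. Therefore $A_\theta\le3BK^{h-1}+BK^h/k$, and Lemma 1 gives
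$$c\ge\frac{k}{1+3k/K}.$$
With $K=\lceil\ln m\rceil$ and $k=\lfloor\ln m/\ln K\rfloor$ we have $k=(1-o(1))\lambda$ and $k/K\to0$.

**Theorem 1** *Under either arrival convention, every comparison-based algorithm, deterministic or randomized, has competitive ratio at least $(1-o(1))\lambda$.*

**Deterministic algorithms.** If $A$ is deterministic, the adversary can aim at the buffers in which $A$ has kept earlier packets. Let $K\ge4c$ be an integer. Put $n_i=n_0K^i$, where $n_0=1$ for sequential arrivals and $n_0=K^{B+1}$ for simultaneous arrivals. We show that $n_B\le m$ is impossible.

Packets are released in *rounds*. The packets of a round have a common weight, larger than all earlier weights. For sequential arrivals, all rounds take place in step 1. For simultaneous arrivals, they take place in consecutive steps. A *snapshot* records the buffer contents after $A$ has processed a round and before it next transmits.

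For a set $G$ of $n_i$ buffers, the procedure $\mathrm{Fill}(i,G)$ does the following.

1. In one round, release a packet of span $n_i$ at each buffer of $G$. This packet is the buffer's *anchor* for this call.
2. If $i\ge1$, then while at least $n_{i-1}$ buffers of $G$ are open, choose a set $G'$ of $n_{i-1}$ open buffers and call $\mathrm{Fill}(i-1,G')$.

Here a buffer of $G$ is *filled* once some snapshot shows it holding at least $i+1$ packets released by this call, including its subcalls. It is *open* if it is not filled and holds its anchor in the latest snapshot.

**Lemma 2** *For $0\le i\le B$, after any earlier rounds, $\mathrm{Fill}(i,G)$ ends within $K^{2i}$ rounds and fills at least $n_i/K$ buffers.*

*Proof.* We use induction on $i$. Let $\theta$ be the weight of the anchors. For $i=0$ the input could end after the single round. So by Lemma 1, $A$ keeps at least $n_0/c\ge n_0/K$ anchors.

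Let $i\ge1$. A buffer filled by a subcall holds $i$ packets of that subcall in some snapshot. At that moment it either also holds its anchor for the present call, and so is filled, or has lost that anchor for good. Each subcall therefore reduces the number of open buffers by at least $n_{i-1}/K=n_i/K^2$. Since a subcall starts only when at least $n_i/K$ buffers are open, there are at most $K^2-K+1$ subcalls. The number of rounds is at most $1+(K^2-K+1)K^{2i-2}\le K^{2i}$.

Suppose that the input ends with this call, and that $f$ buffers were filled. The call occupies at most $n_{i-1}$ steps: one step for sequential arrivals, and at most $K^{2i}\le K^{B+i}=n_{i-1}$ steps for simultaneous arrivals. The packets of its subcalls have span at most $n_{i-1}$.

Hence, after the first $2n_{i-1}$ steps counted from the start of the call, the only heavy packets that $A$ can send are anchors in open or filled buffers. Fewer than $n_{i-1}$ buffers are open, so $A_\theta\le3n_{i-1}+f$. An offline schedule can send all $n_i$ anchors, so Lemma 1 gives $A_\theta\ge n_i/c\ge4n_{i-1}$. Thus $f\ge n_{i-1}$. □

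If $n_B\le m$, the lemma with $i=B$ gives a buffer holding $B+1$ packets, a contradiction. Since $n_B$ equals $K^B$ or $K^{2B+1}$ respectively, we obtain the following.

**Theorem 2** *If a deterministic comparison-based algorithm is $c$-competitive, then $c>\frac14\lfloor m^{1/B}\rfloor$ for sequential arrivals, and $c>\frac14\lfloor m^{1/(2B+1)}\rfloor$ for simultaneous arrivals.*

## 4 The Deterministic Algorithms

The lower bounds exploit the displacement of packets by others of much shorter span. Our algorithms limit this by storing packets of very different spans separately.

**Two components.** A *compartment* of size $b$ is a set of $b$ places in one buffer. It accepts each packet offered to it, and drops a lightest packet if it then has more than $b$.

A *queue* of size $b$ is the provisional schedule of GRQ [6], shared by all buffers. Its packets stay physically in their own buffers. In step $t$ it has slots $t,\dots,t+b-1$. Whenever a packet is offered, the queue goes through its packets and the new one from heaviest to lightest, with ties in order of arrival. Each takes the first free slot, or is *rejected* if there is no free slot up to its deadline. At the end of step $t$, the packet in slot $t$, called the *head*, leaves the queue whether or not it was sent.

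**Simple properties.** Consider any algorithm built from compartments and at most one queue. It offers each packet to at most one component. In each step it sends a heaviest stored packet, taking the head if it sends from the queue.

Fix $\theta$. A step is *busy* if a heavy packet is sent in it, and a *busy period* is a maximal interval of busy steps. Offering a packet to a component leaves the heaviest weight there at least as large as before, and at least as large as the weight offered. Consequently:

(P) *Every offered heavy packet is released in a busy step. If $I=[t_1..t_2]$ is a busy period, then every heavy packet stored during $I$ was released in $I$, and no heavy packet with deadline after $t_2$ is stored at the end of step $t_2$.*

Note also that a packet released in $I$ with span greater than $|I|$ has its deadline after $t_2$.

**Lemma 3** *Let $I=[t_1..t_2]$ be a busy period of length $L$.*

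*(a) Suppose that a compartment of size $b$ is offered only packets of span greater than $L$, and is offered $x$ heavy packets during $I$. Then at least $\min(x,b)$ packets are sent from it during $I$.*

*(b) If the queue has size $b>L$, then at most $L$ heavy packets offered to it during $I$ have deadlines after $t_2$.*

*Proof.* (a) None of the heavy packets in the compartment expires during $I$. So their number decreases only by transmissions, and it increases with each heavy packet offered unless it already equals $b$. Either it increases $x$ times or it reaches $b$. By (P) it is zero at the end of $I$.

(b) As in [6, Lemma 1], the weight in a slot never decreases. Indeed, inserting a packet leaves the packets ahead of it in place. It moves those behind it back by one slot until one is rejected, and the rest stay where they are.

Suppose that a heavy packet $p$ with $d(p)>t_2$ is rejected in step $t\in I$. Then all slots from $t$ to $\min(d(p),t+b-1)$ hold heavy packets. As $b>L$, these include slot $t_2+1$. So step $t_2+1$ is busy, a contradiction. By (P), such a packet also cannot remain after step $t_2$. It must therefore leave as the head in one of the $L$ steps of $I$. □

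From now on, $O$ is a fixed schedule that sends $\mathrm{OPT}_\theta$ heavy packets and no others. We call these the *$O$-packets*. An $O$-packet is a *leftover* of an interval if it is released in the interval and sent by $O$ after it. An interval has at most $B$ leftovers in each buffer, so
$$\text{at most } \ell+mB \text{ of the $O$-packets are released in any interval of $\ell$ steps.}\tag{1}$$

**Description of the algorithm.** The algorithm SPLIT has an integer parameter $k$ with $1\le k\le B$. Put
$$b=\lfloor B/k\rfloor,\qquad K=(mB/b)^{1/k},\qquad a_j=bK^j .$$
The *class* of a packet is the largest $j\in\{1,\dots,k-1\}$ such that its span exceeds $a_j$, or 0 if there is no such $j$.

Packets of class 0 are offered to a single queue of size $b$. For each class $j\ge1$, every buffer has a compartment of size $b$, which is offered that buffer's packets of class $j$. SPLIT always sends a heaviest stored packet. No buffer holds more than $kb\le B$ packets, and the algorithm works with sequential arrivals.

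**Charging scheme.** Charge each $O$-packet to the busy period in which it is released. We claim that a busy period $I$ of length $L$ receives at most $(1+K+B/b)L$ charges.

If $L\ge a_{k-1}$, then $mB=a_k\le KL$, and the claim follows from (1). Otherwise let $h\in\{0,\dots,k-1\}$ be least with $L<a_h$. At most $L$ of the charged packets are sent by $O$ during $I$. The others are leftovers, which we divide into two kinds.

- *Leftovers of class below $\max(h,1)$.* If $h\ge1$, their spans are at most $a_h=Ka_{h-1}\le KL$, so $O$ can send at most $KL$ of them after $I$. If $h=0$, then $L<b$, and Lemma 3(b) bounds their number by $L\le KL$.
- *Leftovers of class at least $\max(h,1)$.* Packets of these classes have span greater than $L$. Suppose that a buffer has $x$ leftovers of one such class. Then $x\le B$, and by Lemma 3(a) SPLIT sends at least $\min(x,b)\ge xb/B$ packets from the corresponding compartment during $I$. Summing over compartments, there are at most $(B/b)L$ such leftovers.

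This proves the claim. The lengths of the busy periods add up to the number of heavy packets sent, so SPLIT is $(1+K+B/b)$-competitive by Lemma 1. Since $B/b<2k\le2^k$, we have $K\le2m^{1/k}$.

To choose $k$, define
$$K_m=\lceil\ln m/(\ln\ln m)^2\rceil,\qquad k_m=\lceil\ln m/\ln K_m\rceil .\tag{2}$$
Then $k_m=(1+o(1))\lambda$ and $m^{1/k_m}\le K_m=o(\lambda)$. Taking $k=\min(B,k_m)$ gives ratio $O(m^{1/B}+\lambda)$. If $B/\lambda\to\infty$, then eventually $k=k_m$, and $B/b=(1+o(1))k_m$. Theorems 1 and 2 supply the matching lower bounds.

**Theorem 3** *With sequential arrivals, the optimal ratio of deterministic comparison-based algorithms is $\Theta(m^{1/B}+\lambda)$. If $B/\lambda\to\infty$, it is $(1+o(1))\lambda$ under either arrival convention.*

**Simultaneous arrivals.** When the packets of a step are seen together, three classes can share a single place. Now let $K=\lceil m^{1/(B+2)}\rceil$. Let the class of a packet be the largest $j\in\{1,\dots,B+1\}$ such that its span exceeds $K^j$, or 0 if there is none. Each buffer has a compartment of size 1 for each of the classes $3,\dots,B+1$, and one *shared* compartment of size 1. In each step the algorithm applies these rules in order.

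1. Offer the new packets of classes $3,\dots,B+1$ to their compartments, and those of class 2 to the shared compartments.
2. Rank the buffers that have new packets of class 1 by the heaviest such packet. *Choose* the top $K$ buffers, or all of them if there are fewer. In the chosen buffers only, offer the new packets of class 1 to the shared compartment.
3. Take a heaviest packet among all stored and all new packets. If it is not stored, put it in the shared compartment of its buffer, dropping the occupant. Drop all other unstored packets, and send this packet.

Property (P) still holds, and by rule 3 every heavy packet is released in a busy step. We charge as before. A busy period $I$ of length $L\ge K^{B+1}$ receives at most $(1+BK)L$ charges by (1). Otherwise $K^{h-1}\le L<K^h$ for some $h$ with $1\le h\le B+1$, and there are at most $K^h\le KL$ leftovers of class below $h$.

We claim that a buffer receiving a heavy packet $p$ of class $j\ge h$ during $I$ is chosen or transmits at some step of $I$. Suppose it does neither.

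If $j\ge2$, then only packets of class $j$ enter the compartment of $p$ during $I$. Their spans exceed $L$, so a heavy one remains at the end of $I$, contrary to (P).

If $j=1$, then $L<K$. In step $r(p)$, $K$ other buffers were chosen, and each had a heavy packet in its shared compartment after rule 2. This packet has class 1 or 2 and was released in $I$, so its deadline is after $I$. The same holds for any packet that displaces it under rule 1 or 2 during $I$. By (P), each of these $K$ buffers must transmit during $I$, contrary to $L<K$.

Thus at most $(K+1)L$ buffers have leftovers of class at least $h$, and each has at most $B$. The total charge is at most $L+KL+B(K+1)L=(B+1)(K+1)L$. Together with Lemma 1 and Theorem 2, this gives the following.

**Theorem 4** *With simultaneous arrivals, there is a deterministic comparison-based algorithm with ratio $(B+1)(\lceil m^{1/(B+2)}\rceil+1)$. For $B=1$ the optimal ratio of such algorithms is $\Theta(m^{1/3})$.*

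## 5 The Randomized Algorithm

A small buffer cannot reserve space for every class, but it can serve a random class. This is a variant of the classify-and-randomly-select technique [2], in which every buffer makes its own independent choice. The main difficulty is that the busy periods now depend on the choices.

**Description of the algorithm.** The algorithm RSPLIT has integer parameters $K\ge4$ and $k\ge1$ with $K^k\ge m$. Put $a_j=BK^j$. The class of a packet is the largest $j\in\{1,\dots,k\}$ such that its span exceeds $a_j$, or 0 if there is none. Let
$$C=\frac{(1+K^{-1/2})k+K+3}{1-K^{-1/2}} .$$
At the start, RSPLIT picks one of two modes.

- *Queue mode*, with probability $(K+1)/(K+1+C)$. Every packet is offered to a single queue of size $B$.
- *Class mode*, with the remaining probability. Each buffer independently picks a uniformly random class from $\{1,\dots,k\}$. It acts as one compartment of size $B$ for that class, and drops all other packets.

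In both modes a heaviest stored packet is sent in each step. The algorithm is comparison-based and works with sequential arrivals.

**Charging scheme.** Fix the input, $\theta$ and $O$. The *wait* of an $O$-packet is the number of steps from its release to its transmission by $O$, inclusive. It is at most the span. Since $O$ sends one packet per step,
$$\text{at most } \ell+D \text{ of the $O$-packets released in an interval of $\ell$ steps have wait at most } D.\tag{3}$$
Let $N_0$ be the number of $O$-packets with wait at most $a_1$, and let $N_1$ be the number of the others. Each mode pays for one of these two sets.

**Lemma 4** *In queue mode, at least $N_0/(K+1)$ heavy packets are sent.*

*Proof.* Every $O$-packet is released in a busy period. Consider one of length $L$. If $L\ge B$, then by (3) at most $L+BK\le(K+1)L$ of the $N_0$ packets are released in it. If $L<B$, it has at most $L$ leftovers by Lemma 3(b), so at most $2L$ of the $O$-packets are released in it. Now sum over the busy periods. □

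We turn to class mode, and let $S$ be the number of heavy packets sent. The *rank* of one of the $N_1$ packets is the largest $h\le k$ such that its wait exceeds $a_h$. Its class is at least its rank. It is *selected* if its buffer picks its class, which happens with probability $1/k$.

For each $h\in\{1,\dots,k\}$, cut time into consecutive *blocks* of $a_h$ steps. The $O$-packets of rank $h$ released in one such block form a *group*. The groups do not depend on the random choices. All packets of a group are leftovers of its block, so a group has at most $B$ packets in any one buffer.

For a group $W$ of rank $h$, let $X_W$ be the number of its selected packets. Let $Z_W=1$ if its block meets a busy period of length at least $a_h$, and $Z_W=0$ otherwise.

**Lemma 5** *For every outcome of the choices in class mode,*
$$\text{(a)}\ \sum_W X_W(1-Z_W)\le S,\qquad\text{(b)}\ \sum_W|W|Z_W\le(K+3)S,\qquad\text{(c)}\ B\sum_W Z_W\le\frac{3S}{K-1}.$$

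*Proof.* (a) Let $p$ be a selected packet in a group $W$ of rank $h$ with $Z_W=0$. By (P), $p$ is released in a busy period $I$, and $|I|<a_h$. So $p$ is a leftover of $I$, and its compartment is offered only packets of span greater than $|I|$. For a given $I$ and a given buffer there are at most $B$ such packets $p$. By Lemma 3(a), the algorithm sends at least as many packets from that buffer during $I$. Sum over buffers and busy periods.

For (b) and (c), assign each group with $Z_W=1$ to a busy period that witnesses this. Consider a busy period of length $L\ge a_1$, and let $h\le k$ be largest with $a_h\le L$. The groups assigned to it have rank at most $h$, and their blocks lie in an interval of at most $3L$ steps.

(b) If $h<k$, the packets of these groups have wait at most $a_{h+1}\le KL$. By (3) they number at most $(K+3)L$. If $h=k$, then $mB\le a_k\le L$, and by (1) they number at most $4L$.

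(c) For each $j\le h$, the busy period meets at most $L/a_j+2\le3L/a_j$ blocks of length $a_j$. Its contribution to $B\sum_WZ_W$ is therefore at most $3L\sum_{j\ge1}K^{-j}=3L/(K-1)$.

Summing over the busy periods proves both bounds. □

It remains to bound the correlation between $X_W$ and $Z_W$. Here we use the independence of the buffers.

**Lemma 6** *In class mode, $\mathbf E[S]\ge N_1/C$.*

*Proof.* Write $s=\mathbf E[S]$, $\mu_W=\mathbf E[X_W]=|W|/k$ and $q_W=\mathbf E[Z_W]$. Let $M=\sum_W\mu_W=N_1/k$.

The variable $X_W$ is a sum of independent contributions in $[0,B]$, one from each buffer. Hence $\mathrm{Var}(X_W)\le B\mu_W$, and the Cauchy–Schwarz inequality gives
$$\mathbf E[X_WZ_W]=\mu_Wq_W+\mathbf E[(X_W-\mu_W)Z_W]\le\mu_Wq_W+\sqrt{\mu_W\cdot Bq_W}.$$
Now sum over $W$, apply Cauchy–Schwarz to the sum of square roots, and take expectations in Lemma 5:
$$M=\sum_W\mathbf E[X_W(1-Z_W)]+\sum_W\mathbf E[X_WZ_W]\le s+\frac{K+3}{k}\,s+\sqrt{\frac{3Ms}{K-1}} .$$
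As $K\ge4$, the last term is at most $2\sqrt{Ms/K}\le(M+s)/\sqrt K$. Rearranging gives $N_1=kM\le Cs$. □

By Lemmas 4 and 6, the expected number of heavy packets sent by RSPLIT is at least
$$\frac{N_0+N_1}{K+1+C}=\frac{\mathrm{OPT}_\theta}{K+1+C}.$$
So RSPLIT is $(K+1+C)$-competitive by Lemma 1. For large $m$, take $K=K_m$ and $k=k_m$ from (2). Then $K\to\infty$ and $K=o(k)$, so the ratio is $(1+o(1))\lambda$. It does not depend on $B$, and it matches Theorem 1.

**Theorem 5** *Under either arrival convention, the optimal ratio of randomized comparison-based algorithms against an oblivious adversary is $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$, uniformly over all $B\ge1$.*

## 6 Conclusion

The failure noted in [6] is shared by every algorithm that only compares weights. Any extension of GRQ with a constant ratio for multiple buffers must use their values.

Our bounds do not match for deterministic algorithms with simultaneous arrivals and small $B\ge2$. For fixed $B$, the exponent of $m$ lies between $1/(2B+1)$ and $1/(B+2)$. The loss in the lower bound arises because each round of the adversary lets the algorithm send a packet. We leave the exact exponent open.

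## References

[1] K. Al-Bawani, M. Englert and M. Westermann. Comparison-based buffer management in QoS switches. *Algorithmica* 80, 2018.

[2] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén. Competitive non-preemptive call control. *Proc. SODA*, 1994.

[3] Y. Azar and N. Levy. Multiplexing packets with arbitrary deadlines in bounded buffers. *Proc. SWAT*, 5–16, 2006.

[4] Y. Azar and Y. Richter. The zero-one principle for switching networks. *Proc. STOC*, 2004.

[5] M. H. Goldwasser. A survey of buffer management policies for packet switches. *SIGACT News* 41(1), 100–128, 2010. (General background.)

[6] S. P. Y. Fung. Bounded delay packet scheduling in a bounded buffer. arXiv:0907.2741, 2009.

[7] B. Hajek. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. *Proc. CISS*, 2001.

[8] A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber and M. Sviridenko. Buffer overflow management in QoS switches. *SIAM J. Comput.* 33(3), 563–583, 2004.

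[9] F. Li. Improved online algorithms for multiplexing weighted packets in bounded buffers. *Proc. AAIM*, 2009.

[10] F. Li. Packet scheduling in a size-bounded buffer. arXiv:0909.3637, 2009.

[11] P. Veselý, M. Chrobak, Ł. Jeż and J. Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. *SIAM J. Comput.* 51(5), 1626–1691, 2022.
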